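# QUADRATIC AND NON-QUADRATIC MINIMIZATION ON BOUNDED CONVEX SETS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

Minimization methods are usually designed for quadratic functionals and carried over afterwards to more general problems. Polyak's study [1] of conjugate gradients takes this course, passing from quadratic functionals in Hilbert space to non-quadratic ones, and then to constraints. It raises the question of how much must be lost on the way.

For a ball the answer is known. With $n$ evaluations of a Lipschitz gradient, the best guaranteed error has order $n^{-2}$, both for convex quadratic functionals and for all convex functionals [2, 3]. Other sets allow faster convergence. The balls of the spaces $\ell_p$, about which a question was raised in [4], have recently been treated in [5–7]. For the $\ell_1$ ball the order is $n^{-3}$, apart from logarithms.

We consider an arbitrary bounded closed convex set in Hilbert space. We prove that every power rate which a deterministic method can guarantee on this set for convex quadratic functionals can also be guaranteed, up to logarithmic factors, for all convex functionals with Lipschitz gradient. We find the geometric characteristic of the set that determines this rate, and show that it determines the rate for non-smooth functionals too. An example shows that the usual characteristic, based on a fixed family of linear functionals, can give the wrong exponent. Only evaluations of the functional and its gradient are counted; no bound on arithmetic or memory is claimed.

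## 1. Statement of the Result

Let $Q$ be a non-empty bounded closed convex set in a real Hilbert space $H$. After a translation and a change of scale we may assume that $0\in Q$ and $\operatorname{diam}Q\le1$. We write $P_V$ for the projection onto a closed convex set $V$. Three classes of convex functionals on $H$ will be compared:

- *quadratic* functionals $\frac12(Ax,x)-(b,x)+c$ with $0\le A\le I$;
- *smooth* functionals, with $\|f'(x)-f'(y)\|\le\|x-y\|$;
- *Lipschitz* functionals, with $|f(x)-f(y)|\le\|x-y\|$.

An *$n$-step method* is any deterministic procedure which knows $Q$, chooses $n$ points of $H$ in succession, and then outputs a point $y\in Q$. At each chosen point it is told the value and the gradient of $f$ (in the Lipschitz case, an arbitrary subgradient). Its error is $f(y)-\min_Qf$. Let $E_q(n)$, $E_s(n)$ and $E_l(n)$ be the infima, over all $n$-step methods, of the worst error on the three classes.

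A *tree of depth $n$ and margin $r$* in $Q$ consists of vectors $g_v$ with $\|g_v\|\le1$ and numbers $s_v$, indexed by the sign sequences $v$ of length less than $n$, together with points $x_\varepsilon\in Q$, $\varepsilon\in\{-1,1\}^n$, such that

$$\varepsilon_t\big[(g_v,x_\varepsilon)-s_v\big]\ge r\qquad\text{for }v=(\varepsilon_1,\dots,\varepsilon_{t-1}),\quad t=1,\dots,n.\tag{1}$$

Let $\tau_n$ be the supremum of the margins of trees of depth $n$. This is the inverse function of the sequential fat-shattering dimension of [8]. The numbers $\tau_n$ do not increase, and $\tau_n\le1/2$. Summing (1) over $t$ and averaging over $\varepsilon$ gives $\tau_n\le n^{-1/2}$.

We write $u_n=\tilde O(n^{-a})$ if $u_n\le Cn^{-a}\ln^b(n+1)$ for all $n\ge1$, with some constants $C,b\ge0$.

**Theorem 1**

For every such set $Q$ and every $a>0$, the following are equivalent:

1. $\tau_n=\tilde O(n^{-a})$;
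2. $E_q(n)=\tilde O(n^{-1-2a})$;
3. $E_s(n)=\tilde O(n^{-1-2a})$;
4. $E_l(n)=\til O(n^{-a})$.

In each implication, the constants in the conclusion depend only on $a$ and on the constants in the hypothesis. In particular, they do not depend on the dimension.

No symmetry or compactness of $Q$ is assumed. The theorem compares power rates; it does not compare the errors at one fixed $n$.

Section 2 shows that 2 or 4 implies 1. Sections 3 and 4 show that 1 implies 3 and 4. The letters $C,c$ denote positive constants that may change from line to line.

## 2. Lower Bounds

A method that is efficient for quadratic functionals can be used to encode the points of $Q$. For this purpose we run it on a tridiagonal functional whose coordinate vectors are chosen orthogonal to its previous queries. Such functionals are classical [2]. Here the coordinate vectors are extracted from a tree while the encoding proceeds.

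**Theorem 2**

Let $n\ge1$, $0<r<\tau_T$ and $5n\log_2(35T/r)<T$. Then

$$E_q(n)\ge\frac{r^2}{100n},\qquad E_l(n)\ge\frac r4 .$$

*Proof.* Fix a tree of depth $T$ and margin $r$, and put $\rho=r/2$, $\delta=\rho/(4n+4)$. On $\mathbb R^{n+1}$ define

$$\varphi(u)=\frac18\Big[(u_1-\rho)^2+\sum_{j=1}^n(u_{j+1}-u_j)^2\Big]$$

in the quadratic case, and $\varphi(u)=\max_j(-u_j-2j\delta)$ in the Lipschitz case. Each function belongs to the corresponding class and has two properties.

(a) If $u_j=0$ for all $j\ge i$, then $\varphi$ has a subgradient at $u$ supported on the first $i$ coordinates. We fix a choice of it.

(b) If $u_{n+1}=0$, and $|u'_j-\rho|\le\delta$ for all $j$, then $\varphi(u)-\varphi(u')$ exceeds the bound to be proved.

Property (a) is immediate. For (b), in the quadratic case Cauchy's inequality gives $\varphi(u)\ge\rho^2/(8n+8)$, while $\varphi(u')\le(n+1)\delta^2/2=\rho^2/(32n+32)$. The difference is at least $3r^2/(256n)$. In the Lipschitz case, $\varphi(u)\ge-\rho/2$ and $\varphi(u')<-\rho$.

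Suppose that some $n$-step method has a worst error below the stated bound. Take $\varepsilon\in\{-1,1\}^T$, put $x=x_\varepsilon$, and descend the tree along $\varepsilon$, marking certain nodes as follows. When $i-1$ nodes have been marked, we have points $y^1,\dots,y^i$ produced by the method and orthogonal vectors $p^1,\dots,p^{i-1}$. Let $Z$ be the span of all of these. Initially there is only the first query $y^1$.

At a node with vector $g$, put $w=g-P_Zg$. If $|(w,x)|\le\rho$, pass to the next node. Otherwise mark the node, round $(w,x)$ away from zero to a multiple $\xi$ of $\delta$, and put $p^i=\rho w/\xi$. Then

$$\|p^i\|\le1,\qquad p^i\perp Z,\qquad |(p^i,x)-\rho|\le\delta.\tag{2}$$

If $i\le n$, form

$$u=\big((p^1,y^i),\dots,(p^{i-1},y^i),0,\dots,0\big),$$

and let $\gamma$ be the subgradient in (a). Answer the query $y^i$ with the value $\varphi(u)$ and the vector $\sum_{j\le i}\gamma_jp^j$. The method then supplies $y^{i+1}$, where $y^{n+1}$ denotes its output.

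At most $n$ nodes can be marked. Indeed, after $n+1$ marks we could form

$$f(y)=\varphi\big((p^1,y),\dots,(p^{n+1},y)\big).$$

By (2), this functional belongs to the class in question. All our answers are correct for it, since $p^j\perp y^i$ for $j\ge i$. By (2) and (b), $f(y^{n+1})-f(x)$ exceeds the stated bound, contrary to the choice of the method.

Consequently $\dim Z\le2n+1$ throughout. Give $Z$ the orthonormal basis obtained by orthogonalizing its generators in their order of appearance. The *code* of $\varepsilon$ consists of the depths of the marked nodes, the numbers $\xi$, and the coordinates of $x$ in this basis, rounded to multiples of $\delta$.

The code determines $\varepsilon$. Suppose that the construction has been reproduced up to a node $v$, with vector $g$. The rounded coordinates give $(P_Zg,x)$ with error at most $\delta\sqrt{2n+1}<\rho$. The number $(w,x)$ is within $\rho$ of $\xi$ if the node is marked, and within $\rho$ of zero otherwise. Thus $(g,x)$ is known with error less than $r$, and (1) gives the next sign. At a marked node we can also reproduce $p^i$, the answer to the method, and its next point.

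A code contains at most $n$ depths and $3n+1$ numbers. Each number has at most $2/\delta+3\le35T/r$ possible values. After padding codes to a common length, there are at most $(35T/r)^{5n}<2^T$ of them. This contradiction proves the theorem.

**Corollary**

Statement 2 of Theorem 1 implies statement 1, and so does statement 4.

*Proof.* We need only consider large $T$ for which $\tau_T>2T^{-a}$. Apply Theorem 2 with $r=\tau_T/2$ and $n=\lfloor T/(6\log_2(35T^{1+a}))\rfloor$. It gives

$$\tau_T^2\le400\,nE_q(n),\qquad \tau_T\le8E_l(n).$$

Under either hypothesis, $\tau_T=\tilde O(T^{-a})$.

## 3. Localization of the Minimum

Consider a rule which chooses $z^t\in H$ as a function of previously received unit vectors $g^1,\dots,g^{t-1}$. We call it an *$(M,\rho)$-rule* if there exist no $x\in Q$ and unit vectors $g^1,\dots,g^M$ such that

$$(g^t,z^t-x)\ge\rho,\qquad t=1,\dots,M.\tag{3}$$

In other words, $M$ cuts at distance $\rho$ beyond the chosen points always exhaust $Q$.

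**Theorem 3**

If $\tau_n=\tilde O(n^{-a})$, $a>0$, then $(M,\rho_M)$-rules exist with $\rho_M=\tilde O(M^{-a})$.

The proof rests on two lemmas. For $0<r\le1$, let $n(r)$ be the least $n$ with $\tau_n<r$. A *predictor* assigns a number to each finite sequence of vectors from the unit ball. The first lemma is a form of the covering construction in [8]; we include its proof.

**Lemma 1**

For each $T$ there is a family of at most $(5T/r)^{n(r)}$ predictors with the following property. For any $x\in Q$ and any $g^1,\dots,g^T$ in the unit ball, some predictor $\pi$ of the family satisfies

$$|\pi(g^1,\dots,g^t)-(g^t,x)|\le3r,\qquad t=1,\dots,T.$$

*Proof.* For $V\subset Q$, let $d(V)$ be the greatest depth of a tree of margin $r$ in $V$, with $d(\varnothing)=-1$. Then $d(Q)<n(r)$.

Start with $V=Q$. On receiving $g$, divide $V$ into the layers $V_j=\{y\in V: jr\le(g,y)<(j+1)r\}$. Two layers with $d(V_j)=d(V)$ have indices differing by at most 2, since otherwise their trees could be joined into a deeper one. Predict $jr$ for the least such $j$, or zero if there is none.

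If the error exceeds $3r$, the layer $V_i$ containing $x$ has $d(V_i)<d(V)$. In that case correct the prediction to $ir$, and replace $V$ by $V_i$. Fewer than $n(r)$ corrections occur. Their times and indices determine a predictor without further reference to $x$. An index has at most $4/r$ values, so there are at most $(1+4T/r)^{n(r)}$ such predictors.

The next lemma uses the usual minimax and symmetrization arguments of sequential prediction. Sequential fat-shattering was applied to upper bounds for Lipschitz minimization in [5], and this use of it should be credited to that paper.

**Lemma 2**

An $(M,\rho)$-rule exists if $0<\rho\le1$ and

$$M\rho>24\int_{\rho/24}^1n(r)\log_2\frac{10M}r\,dr.\tag{4}$$

*Proof.* Call $V\subset Q$ *$0$-resistant* if it is non-empty. Call it *$k$-resistant* if for each $z\in Q$ there is a unit vector $g$ such that $V\cap\{\ell_z\le0\}$ is $(k-1)$-resistant, where $\ell_z(x)=(g,x-z)+\rho$. If $Q$ is not $M$-resistant, the definition directly supplies a rule. Suppose then that it is.

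For a $k$-resistant set, $k\ge1$, the weakly open sets $\{\ell_z>\rho/2\}$ cover the weakly compact set $Q$. Take a finite subcover and apply the minimax theorem. We obtain a probability distribution on finitely many $\ell_z$ whose mean is at least $\rho/2$ everywhere on $Q$.

Starting from $V=Q$, repeat the following for $t=1,\dots,M$. Draw two functions independently from the distribution belonging to $V$. Toss a fair coin to decide which is called $\ell_t$ and which $\ell_t'$. Replace $V$ by $V\cap\{\ell_t\le0\}$.

Choose a point $X$ in the final set, depending only on $\ell_1,\dots,\ell_M$. Conditionally on these functions, $\ell_t'$ still has the distribution used at step $t$. Hence

$$\ell_t(X)\le0,\qquad \mathbb E\,\ell_t'(X)\ge\rho/2,\qquad \ell_t'(X)\le1.\tag{5}$$

The last inequality holds because $\ell_t'\le0$ somewhere on $Q$.

Let $J(s)$ be the number of $t$ with $\ell_t'(X)>s$. Take the predictors of Lemma 1 for $T=2M$, and give them the gradients of the functions in the order drawn. Before each toss, a predictor thus has an estimate of both functions at $X$.

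Give each predictor a capital of 1. Whenever exactly one of its two estimates exceeds $3r$, let it stake its whole capital, at even odds, on that function becoming $\ell_t'$. The bets are fair, so its expected final capital is 1. By (5), a predictor which is accurate for $X$ never loses, and it bets whenever $\ell_t'(X)>6r$. Therefore $\mathbb E\,2^{J(6r)}\le(10M/r)^{n(r)}$, and Jensen's inequality gives

$$\mathbb E\,J(6r)\le n(r)\log_2(10M/r).$$

On the other hand, (5) yields

$$\frac{M\rho}2\le\mathbb E\sum_t\ell_t'(X)\le\frac{M\rho}4+\int_{\rho/4}^1\mathbb E\,J(s)\,ds.$$

The last two inequalities contradict (4).

Lemma 2 cannot give a rate faster than $1/M$. For faster rates we use the centre-of-gravity method with a specially chosen measure. We need the following facts about log-concave densities.

- (A) A half-space whose boundary passes through the mean has probability between $1/e$ and $1-1/e$ ([9], Section 5).
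- (B) A real variable with mean zero and variance at most $\sigma^2$ exceeds $\lambda\sigma$, $\lambda>1$, with probability at most $e^{1-\lambda}$ ([9], Section 5).
- (C) A density on $\mathbb R^k$ with covariance $\Sigma$ is bounded by $C^k(\det\Sigma)^{-1/2}$, where $C$ is absolute. This is the slicing theorem of Klartag and Lehec [10].

Log-concavity is preserved by products, projections and restriction to convex sets. The device of repeatedly halving the dimension, with volumes of projections controlling each stage, goes back to Milman and Pisier [11].

*Proof of Theorem 3.* For $\rho>1$ the constant rule $z^t=0$ suffices, so we may take $M$ large.

First let $a\le1$, and let $b$ be the logarithmic exponent in the hypothesis. Then $n(r)\le Cr^{-1/a}\ln^{b/a}(2/r)$. For $M^{-a}\le\rho\le1$, the right side of (4) is at most $C\rho^{1-1/a}\ln^{2+b/a}(M+1)$. Lemma 2 therefore applies with $\rho=CM^{-a}\ln^{b+2a}(M+1)$.

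Now let $a>1$. Put $S=Q-Q$. This is a symmetric convex subset of the unit ball, and it contains $Q$.

*Volumes of projections.* Let $w_k$ be the supremum of $(\operatorname{vol}_kP_FS)^{1/k}$ over subspaces $F$ of dimension $k$, or zero if there are none. For $k\ge3$ put $n=\lceil k/\ln k\rceil$ and $r=\max(k^{-a},2\tau_n)$. Apply Lemma 1 to an orthonormal basis of $F$. It covers $P_FQ$ by $(5k/r)^n$ cubes of side $6r$, and hence $P_FS$ by $(5k/r)^{2n}$ cubes of side $12r$. Since $(5k/r)^{2n/k}$ is bounded,

$$w_k=\tilde O(k^{-a}).\tag{6}$$

*Reduction of the dimension.* Fix an integer $m\ge2$ and put $\eta=m^{-a}$. Choose points of $Q$ successively, each at distance greater than $\eta$ from the span of its predecessors. If $k$ points have been chosen, $S$ contains a cross-polytope of volume at least $(2\eta)^k/k!$, so that $\eta\le kw_k$. By (6) and $a>1$, this forces $k\le m^C$.

The process therefore stops, and all of $Q$ lies within $\eta$ of the span $F_0$ of the chosen points. If $F_0=\{0\}$, the constant rule suffices with $\rho=2\eta$. Otherwise $P_{F_0}S$ is a convex body in $F_0$.

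*Construction of the measure.* Given $F_j$, of dimension $d$, let $U_j$ be uniform on $S_j=P_{F_j}S$. Put $\xi_j=\Gamma_jU_j/m$, where $\Gamma_j$ has the gamma distribution with shape $d+1$ and scale 1. All the variables $U_j,\Gamma_j$ are taken independent. The density of $\xi_j$ is proportional to

$$\exp(-m\|\xi\|_{S_j}),\tag{7}$$

where $\|\cdot\|_{S_j}$ is the norm with unit ball $S_j$.

If $d\le2m$, stop, and put $N=j$, $G_N=F_N$. Otherwise let $k=\lceil d/2\rceil$, let $F_{j+1}$ be spanned by $k$ leading eigenvectors of the covariance of $U_j$, and put $G_j=F_j\ominus F_{j+1}$. Clearly $N\le C\ln m$.

For $j<N$, let $\lambda^2$ be the $k$-th eigenvalue of this covariance. By (C), the density of $P_{F_{j+1}}U_j$ is at most $(C/\lambda)^k$. Its support has volume at most $w_k^k$. Hence $\lambda\le Cw_k$.

The covariance of $P_{G_j}U_j$ is at most $\lambda^2I$, and $\mathbb E\,\Gamma_j^2\le12k^2$. The subspaces $G_j$ are mutually orthogonal. Thus $Y'=\sum_{j<N}P_{G_j}\xi_j$ has mean zero and covariance at most $\sigma^2I$, where

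$$\sigma=\eta+\frac Cm\sup_{k>m}kw_k=\tilde O(m^{-a}).\tag{8}$$

Here we have again used $a>1$. The vector $Y=Y'+\xi_N$ has a log-concave density on $F_0$.

*The rule.* Let $z^t$ be the mean of $Y$ conditional on $(g^i,Y-z^i)\le0$ for all $i<t$. By (A) these events have positive probability. Put

$$\rho=2\eta+\sigma(1+\ln2M),$$

and suppose that (3) holds for some $x\in Q$ and $g^1,\dots,g^M$. With $\bar x=P_{F_0}x$ we have $(g^t,z^t-\bar x)\ge\rho-\eta>0$. In particular, no $g^t$ is orthogonal to $F_0$. By (A), the event

$$\Omega=\{(g^t,Y-z^t)\le0\text{ for all }t\le M\}$$

has probability at most $(1-1/e)^M$.

For a lower bound, note that $\Omega$ occurs if $(g^t,Y-\bar x)\le\rho-\eta$ for all $t$, and that

$$Y-\bar x=\sum_{j\le N}P_{G_j}(\xi_j-P_{F_j}x).$$

Since $P_{F_j}x\in S_j$, translation by this vector reduces the density (7) by a factor of at most $e^m$. Therefore

$$\mathbb P(\Omega)\ge e^{-m(N+1)}\;\mathbb P\{\|\xi_N\|\le\eta\}\;\mathbb P\{(g^t,Y')\le\sigma(1+\ln2M)\text{ for all }t\}.$$

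The last factor is at least $1/2$, by (B). The middle factor is at least $\frac12(\eta/6)^{2m}$, because $\Gamma_N\le6m$ with probability at least $1/2$, and $U_N\in(\eta/6)S_N$ with probability at least $(\eta/6)^{2m}$.

Hence $\mathbb P(\Omega)\ge\exp(-Cm\ln m)$. This is impossible if $M\ge C_1m\ln m$ with $C_1$ sufficiently large. Given $M$, take the largest such $m$. By (8), $\rho=\tilde O(M^{-a})$, and the theorem is proved.

## 4. Methods for Non-quadratic Functionals

We now turn any localization rule into a minimization method. For smooth functionals we use the step of Nesterov's method [3] in its projected form [12], together with a trial level for the minimum, as in [13]. The auxiliary point of the step is supplied by the rule. Every unsuccessful step produces a cut of the form (3).

**Theorem 4**

If an $(M,\rho)$-rule exists, then $E_l(M)\le2\rho$, and

$$E_s(n)\le\frac{4\rho^2}M\qquad\text{for }n\ge2+4M\lceil\log_2(1+M/\rho^2)\rceil.$$

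*Proof.* Let $x^*$ minimize $f$ on $Q$, and put $f^*=f(x^*)$.

*Lipschitz functionals.* Let $z$ be the current point of the rule and $y=P_Qz$. If $\|z-y\|\ge\rho$, give the rule the unit vector along $z-y$. It satisfies (3) with $x=x^*$.

Otherwise evaluate $f$ at $y$. If the subgradient is zero, $y$ is optimal. If not, give the rule the normalized subgradient $g$. When $f(y)-f^*\ge2\rho$, we have $(g,y-x^*)\ge2\rho$, so that (3) holds again. Since (3) cannot hold $M$ times, the best evaluated point has error less than $2\rho$.

*Smooth functionals.* We first describe a *trial* at a given level $h$. Start the rule afresh, with $k=0$ and $y=0$. At each iteration take the current point $z$ of the rule and compute

$$\theta=\frac{2k+1}{(k+1)^2},\qquad x=(1-\theta)y+\theta z,$$

$$z'=P_Q\big(z-\theta^{-1}f'(x)\big),\qquad y'=(1-\theta)y+\theta z'.$$

If

$$f(y')\le(1-\theta)f(y)+\theta h+\tfrac12\theta^2\rho^2,\tag{9}$$

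accept the step: replace $y$ by $y'$ and $k$ by $k+1$. Otherwise reject it, and give the rule the unit vector along $d=z-z'$. The trial *succeeds* after $M$ acceptances. It *fails* after $M$ rejections, or at a rejection with $d=0$. It uses at most $4M$ evaluations, and $y$ always lies in $Q$.

At an acceptance, multiplying (9) by $(k+1)^2$ gives

$$(k+1)^2(f(y')-h)\le k^2(f(y)-h)+2\rho^2.$$

A successful trial therefore ends with $f(y)\le h+2\rho^2/M$.

We claim that failure implies $f^*>h$. The point $z'$ minimizes the strongly convex function $\theta(f'(x),u-z)+\frac12\theta^2\|u-z\|^2$ over $u\in Q$. Using in turn smoothness, this minimum property, and convexity, we obtain

$$\begin{aligned}f(y')&\le f(x)+\theta(f'(x),z'-z)+\tfrac12\theta^2\|z'-z\|^2\\&\le f(x)+\theta(f'(x),x^*-z)+\tfrac12\theta^2\big(\|x^*-z\|^2-\|x^*-z'\|^2\big)\\&\le(1-\theta)f(y)+\theta f^*+\tfrac12\theta^2\big(\|x^*-z\|^2-\|x^*-z'\|^2\big).\end{aligned}\tag{10}$$

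Suppose that $f^*\le h$ and (9) is violated. Then (10) gives $2(d,z-x^*)-\|d\|^2>\rho^2$. Hence $d\ne0$, and

$$(d,z-x^*)>\tfrac12(\rho^2+\|d\|^2)\ge\rho\|d\|.$$

This is (3), which cannot hold $M$ times. The claim follows.

It remains to choose the level. By (10) with $\theta=1$ and $z=0$, the point $y^0=P_Q(-f'(0))$ satisfies $f^*\le f(y^0)\le f^*+1/2$. Start with the interval $[f(y^0)-1/2,\,f(y^0)]$ and run a trial at its midpoint. Keep the lower half after a success and the upper half after a failure, and repeat.

The left endpoint never exceeds $f^*$. We always possess a point of $Q$ whose value exceeds the right endpoint by at most $2\rho^2/M$. After $\lceil\log_2(1+M/\rho^2)\rceil$ trials the interval has length at most $2\rho^2/M$. The theorem is proved.

*Proof of Theorem 1.* Assume statement 1, and take the rules of Theorem 3, increasing $\rho_M$ if necessary so that $\rho_M\ge M^{-a}$. Theorem 4 gives statement 4 at once. With $M=\lfloor cn/\ln(n+1)\rfloor$ it gives statement 3 for large $n$. For the remaining $n$, the point $y^0$ shows that $E_s(n)\le1/2$.

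Statement 3 implies statement 2, since $E_q\le E_s$. The Corollary in Section 2 completes the proof.

## 5. Examples

**1. Sets with known covering numbers.** If $Q$ is covered by $2^m$ balls of radius $s$, then

$$\tau_n\le s\sqrt{\frac{2\log_2(n+1)}n}\qquad\text{for }n\ge2m.\tag{11}$$

This follows by the perceptron argument. Given a tree of depth $n$ and margin $r$, start at the centre $z$ of a ball containing $x_\varepsilon$. Descend the tree, guessing $\varepsilon_t$ from the sign of $(g_v,z)-s_v$. After a wrong guess, replace $z$ by $z+r\varepsilon_tg_v$. By (1), this reduces $\|z-x_\varepsilon\|^2$ by at least $r^2$. The ball and the positions of the wrong guesses determine $\varepsilon$. Hence $2^n\le2^m(n+1)^{s^2/r^2}$, which gives (11).

Thus, if $Q$ can be covered by $2^m$ balls of radius $\tilde O(m^{-\alpha})$, $\alpha>0$, then $E_s(n)=\tilde O(n^{-2-2\alpha})$.

**2. Bounds on the variables.** Polyak [1] extended conjugate gradients to constraints of this kind. Take

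$$Q=\{x\in\ell_2:|x_i|\le i^{-a}\},\qquad a>1/2.$$

The first $n$ coordinate vectors give $\tau_n\ge n^{-a}$. Rounding the first $k$ coordinates to multiples of $k^{-a}$ covers $Q$ by $\exp(Ck\ln(k+1))$ balls of radius $Ck^{1/2-a}$. By (11), $\tau_n=\tilde O(n^{-a})$. Theorems 1 and 2, applied after a change of scale, show that both $E_q(n)$ and $E_s(n)$ have order $n^{-1-2a}$, up to logarithmic factors.

**3. Fixed families of functionals do not determine the rate.** Define $\bar\tau_k$ in the same way as $\tau_k$, but require $g_v$ and $s_v$ to depend only on the length of $v$. This corresponds to the ordinary fat-shattering dimension, which underlies the general lower bound of Srebro and Sridharan [14]. It cannot replace $\tau_k$ in Theorem 1.

For each $N\ge1$ take a binary tree of depth $N$. Attach a unit vector $e_v$ to each of its internal nodes, all the vectors of all the trees being mutually orthogonal. For a node $v=(\varepsilon_1,\dots,\varepsilon_j)$ of the $N$-th tree put

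$$x_v=N^{-1/2}\sum_{t\le j}\varepsilon_t\,e_{(\varepsilon_1,\dots,\varepsilon_{t-1})},$$

and let $Q$ be the closed convex hull of all these points. Then $\tau_N\ge N^{-1/2}$. After a change of scale, Theorem 2 gives

$$E_q(n)\ge\frac c{n^2\ln(n+1)}.\tag{12}$$

We show that nevertheless $\bar\tau_k\le C\sqrt{\ln k}/k$ for $k\ge2$.

Let $P$ be an orthogonal projection of rank $k$. In any one of the trees, take a deepest node $u$ having a descendant $v$ with $\|P(x_v-x_u)\|>1/k$. Record the two children of $u$, delete all the descendants of $u$, and repeat. The differences $x_v-x_u$ so obtained have disjoint supports and norms at most 1. The squared norms of their projections therefore sum to at most $k$, and the process stops after at most $k^3$ steps.

Every $Px_v$ is now within $1/k$ of zero or of the projection of a recorded point. There are at most $2k^3+1$ such centres, all in the unit ball. By random sampling (Maurey's argument), each point of their convex hull is within $m^{-1/2}$ of an average of $m$ centres. Taking $m=\lceil k/\ln k\rceil$, we cover $PQ$ by $e^{Ck}$ balls of radius $C\sqrt{(\ln k)/k}$. Hence

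$$(\operatorname{vol}_kPQ)^{1/k}\le C\sqrt{\ln k}/k.$$

Suppose that (1) holds with fixed vectors $g_1,\dots,g_k$. By convexity, the image of $Q$ under $x\mapsto((g_t,x))_{t\le k}$ contains a cube of side $2r$. Let $P$ project onto the span of the $g_t$. Hadamard's inequality gives $\operatorname{vol}_kPQ\ge(2r)^k$, and the bound on $\bar\tau_k$ follows.

For this set, substituting $\bar\tau_k$ in Theorem 1 would predict the rate $n^{-3}$. By (12) and the upper bound of [3], the true deterministic rate is $n^{-2}$, up to a logarithm.

## REFERENCES

1. POLYAK, B. T. The conjugate gradient method in extremal problems, *Zh. vychisl. Mat. mat. Fiz.* **9**, 4, 807–821, 1969.

2. NEMIROVSKY, A. S. and YUDIN, D. B. *Problem complexity and method efficiency in optimization*, Wiley, 1983.

3. NESTEROV, Yu. E. A method of solving a convex programming problem with convergence rate $O(1/k^2)$, *Soviet Math. Dokl.* **27**, 372–376, 1983.

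4. GUZMÁN, C. Open problem: the oracle complexity of smooth convex optimization in nonstandard settings, *Proc. 28th Conference on Learning Theory*, 2015.

5. BULLINS, B., GUZMÁN, C., MARTÍNEZ-RUBIO, D. and MOLINA, M. The first-order oracle complexity of Lipschitz convex optimization in nondual settings, arXiv:2609.20687, 2026.

6. MARTÍNEZ-RUBIO, D., BULLINS, B., GUZMÁN, C. and MOLINA, M. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization, arXiv:2609.21880, 2026.

7. LOGINOV, T., GASNIKOV, A., DORN, Yu., SHESTAKOV, A., TUPITSA, N., OSMANOV, O. and DVINSKIKH, D. The complexity of convex optimization with mismatched geometry, arXiv:2609.32910, 2026.

8. RAKHLIN, A., SRIDHARAN, K. and TEWARI, A. Online learning via sequential complexities, *J. Mach. Learn. Res.* **16**, 155–186, 2015.

9. LOVÁSZ, L. and VEMPALA, S. The geometry of logconcave functions and sampling algorithms, *Random Structures Algorithms* **30**, 3, 307–358, 2007.

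10. KLARTAG, B. and LEHEC, J. Affirmative resolution of Bourgain's slicing problem using Guan's bound, *Geom. Funct. Anal.* **35**, 2025.

11. MILMAN, V. D. and PISIER, G. Gaussian processes and mixed volumes, *Ann. Probab.* **15**, 1, 292–304, 1987.

12. AUSLENDER, A. and TEBOULLE, M. Interior gradient and proximal methods for convex and conic optimization, *SIAM J. Optim.* **16**, 3, 697–725, 2006.

13. LAN, G. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization, *Math. Program.* **149**, 1–45, 2015.

14. SREBRO, N. and SRIDHARAN, K. On convex optimization, fat shattering and learning, manuscript, 2012.
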